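# Alternated Inertial Projections onto a Growing Family of Convex Sets: A Square-Root Threshold for the Weights

Claude

*Autonomous unpublished manuscript*

We consider the alternated inertial algorithm whose $k$th step averages the projections onto the first $k$ members of a sequence of intersecting closed convex sets, with weights proportional to $\lambda_1,\dots,\lambda_k$. Weak convergence is known for summable weights. Let $\Lambda_k=\lambda_1+\dots+\lambda_k$, and let the effective relaxation parameters stay in a compact subinterval of $(0,2)$. We prove that, in an infinite-dimensional Hilbert space, the algorithm converges weakly to a common point for every such sequence of sets if and only if $\sup_k\sum_{k<j\le k+\Lambda_k}\lambda_j<\infty$. For nonincreasing weights this means $\lambda_k=O(k^{-1/2})$. With equal weights the iterates may have no weak limit, even for half-spaces. Equal weights do succeed for sets with a common centre of symmetry and, almost surely in separable spaces, for independent identically distributed sets containing a fixed point. For $\lambda_k=k^{-\alpha}$ with $\alpha\ge1/2$, in dimension at least three, we also find the exact order of the worst-case distance to the first $J\ge2$ sets.

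*Keywords:* Convex feasibility, simultaneous projections, alternated inertia, weak convergence, convergence rate, Hilbert space.

*2020 Mathematics Subject Classification:* Primary 47H09; Secondary 47J25, 90C25.

## 1. Introduction

Averaging projections is one of the oldest ways of finding a common point of closed convex sets; see [1, 6]. For infinitely many sets $C_1,C_2,\dots$ the full average cannot be computed. A natural remedy is to admit one new set at each iteration and to use the mappings

$$\frac1{\Lambda_k}\sum_{j=1}^k\lambda_jP_{C_j},\qquad \Lambda_k:=\sum_{j=1}^k\lambda_j,\quad\lambda_j>0. \tag{1}$$

Averages of this kind appear in [3, 14]. Matsushita [17, Corollary 4.5] combined (1) with the alternated inertial step of [12, 18] and proved weak convergence when $\sum_j\lambda_j<\infty$. This hypothesis keeps the share $\lambda_j/\Lambda_k$ of each fixed set away from zero. It also excludes the most obvious choice, the arithmetic mean of the projections admitted so far. We ask which weights actually make the algorithm work.

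Earlier results suggest an answer. For finitely many sets in $\mathbb R^d$, Aharoni and Censor [1] showed that it suffices for each set to receive infinite total weight. For (1) their condition reads

$$\sum_{k=1}^\infty\frac1{\Lambda_k}=\infty, \tag{D}$$

and equal weights satisfy it. Sufficient conditions for finite families in Hilbert space are given in [6, 20]. Countable families are treated in [10] with active weights bounded away from zero, in [15] in finite dimension, and in [19] for subspaces with fixed summable weights. If the weights may be chosen freely at each step, infinite total weight is insufficient for countable families, even in the plane ([10, Example 4.1], [15, Section 2.1]). Those examples switch sets off, whereas in (1) an admitted set stays active for ever and the ratio of two weights never changes.

It turns out that (D) is the right condition in finite dimension, while in infinite dimension the right condition is

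$$\sup_{k\in\mathbb N}\ \sum_{k<j\le k+\Lambda_k}\lambda_j<\infty. \tag{W}$$

Under Assumption 3.3 on the relaxation and inertial parameters, our contributions are the following.

- In infinite dimension, the algorithm converges weakly to a solution of every consistent problem if and only if (W) holds (Theorem 3.6). No regularity of the weights is assumed, and half-spaces suffice for the necessity. For nonincreasing weights the criterion is $\lambda_k=O(k^{-1/2})$ (Corollary 3.7).
- In dimension at least two, (D) is the exact condition for strong convergence to a solution when the space is finite-dimensional or the sets have a common centre of symmetry (Theorem 5.1). In separable spaces, equal weights give almost sure weak convergence for independent identically distributed sets containing a fixed point (Theorem 5.3).
- For $\lambda_k=k^{-\alpha}$ with $\alpha\ge1/2$, in dimension at least three, the worst-case distance from the $n$th extrapolated iterate to the first $J\ge2$ sets has exact order $(\lambda_n\Lambda_n)^{1/4}+n^{-1/2}$ (Theorem 6.2). Thus a second transition occurs at $\alpha=2$, inside the summable range.

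To our knowledge the criterion (W) and the rates are new even without inertia.

Section 2 collects elementary inequalities. Section 3 states the criterion and proves its sufficiency, and Section 4 proves its necessity. Special families and rates are treated in Sections 5 and 6, and Section 7 contains concluding remarks.

## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $\mathbb N=\{1,2,\dots\}$, and $r_+=\max\{r,0\}$. For a nonempty closed convex set $C_j$ we write $P_j$ for the metric projection and $d_j(x)=\|x-P_jx\|$. The function $d_j$ is convex and 1-Lipschitz, and $\nabla(d_j^2/2)=I-P_j$. The mappings $I-P_j$ and $(1-\rho)I+\rho P_j$, $\rho\in[0,2]$, are nonexpansive; see [7]. For $b\in\mathcal H$ we put

$$H(b):=\{x\in\mathcal H:\langle b,x\rangle\le0\},$$

so that $H(0)=\mathcal H$.

A sequence $\{z_k\}$ is *Fejér monotone* with respect to a nonempty set $C$ if $\{\|z_k-x^*\|\}$ is nonincreasing for every $x^*\in C$. If, in addition, all its weak sequential cluster points lie in $C$, then it converges weakly to a point of $C$ [7, Theorem 5.5].

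**Lemma 2.1.** *Let $f=\frac12\sum_{j\le k}\lambda_jd_j^2$, $0<a\le\rho\le2-a$, $h=\rho/\Lambda_k$ and $U=I-h\nabla f$. Then $U$ is nonexpansive, and the following hold for $x,y\in\mathcal H$:*

(i) *$\|Ux-y\|^2\le\|x-y\|^2-2ahf(x)$ if $f(y)=0$.*

(ii) *$\|Ux-y\|^2\le\|x-y\|^2+(2/a)hf(y)$.*

(iii) *$2f(Ux)\le2f(x)-(a/h)\|Ux-x\|^2$.*

**Proof.** The mapping $U$ is a convex combination of the mappings $(1-\rho)I+\rho P_j$, so it is nonexpansive. Since $\langle x-P_jx,P_jx-P_jy\rangle\ge0$, we have

$$\langle x-P_jx,x-y\rangle\ge d_j(x)^2-d_j(x)d_j(y).$$

Also $\|\nabla f(x)\|^2\le2\Lambda_kf(x)$ by the Cauchy–Schwarz inequality. Hence

$$\|Ux-y\|^2\le\|x-y\|^2-h\sum_{j\le k}\lambda_j\big(a\,d_j(x)^2-2d_j(x)d_j(y)\big).$$

This gives (i), and completing the square gives (ii). Finally, $\nabla f$ is $\Lambda_k$-Lipschitz, so $f(Ux)\le f(x)-(1/h-\Lambda_k/2)\|Ux-x\|^2$. This implies (iii). □

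## 3. Projection algorithm and convergence results

**Problem 3.1.** *Let $\{C_j\}$ be a sequence of closed convex subsets of $\mathcal H$ with $C:=\bigcap_jC_j\ne\emptyset$. Find a point of $C$.*

The following is iteration (12) of [17], without the summability requirement.

**Algorithm 3.2.**

$$\begin{cases}\overline x_k=\begin{cases}x_k&(k\text{ even})\\ x_k+\gamma_k(x_k-x_{k-1})&(k\text{ odd})\end{cases}\\[2mm] x_{k+1}=(1-\delta_k)\overline x_k+\dfrac{\delta_k}{\Lambda_k}\displaystyle\sum_{j=1}^k\lambda_jP_j\overline x_k,\end{cases}$$

*where $k\ge1$, $x_0,x_1\in\mathcal H$, $\{\lambda_k\}\subset(0,\infty)$ and $\{\gamma_k\},\{\delta_k\}\subset[0,\infty)$.*

The *effective relaxation parameters* are $\rho_k:=\delta_k$ for odd $k$ and $\rho_k:=(1+\gamma_{k+1})\delta_k$ for even $k$. The next assumption is in force in the rest of the paper.

**Assumption 3.3.** There is $a\in(0,1]$ such that $a\le\rho_k\le2-a$ for all $k$.

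**Remark 3.4.** The hypotheses on $\{\delta_k\}$ and $\{\gamma_k\}$ in [17, Corollary 4.5] give $0<\liminf_k\rho_k\le\limsup_k\rho_k<1$. They therefore imply Assumption 3.3 from some index $k_0$ on, which is enough for Theorems 3.6 and 5.1. One starts the convergence proofs at $k_0$, and in the counterexamples one takes $C_j=\mathcal H$ for $1<j\le k_0$, so that the iterate does not move earlier.

### 3.1. Convergence analysis

We use the notation

$$z_k:=\overline x_k,\qquad f_k:=\frac12\sum_{j\le k}\lambda_jd_j^2,\qquad h_k:=\frac{\rho_k}{\Lambda_k},\qquad U_k:=I-h_k\nabla f_k,$$

$$F_k:=f_k(z_k),\qquad R:=\operatorname{dist}(z_1,C),\qquad t(m,n):=\sum_{k=m}^{n-1}h_k,\qquad U_{n,m}:=U_{n-1}\cdots U_m.$$

We regard $t(m,n)$ as the time elapsed between steps $m$ and $n$. Condition (D) says that $\sum_kh_k=\infty$.

For odd $k$ we have $z_{k+1}=x_{k+1}$. For even $k$ we have $z_{k+1}=z_k+(1+\gamma_{k+1})(x_{k+1}-z_k)$. In both cases

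$$z_{k+1}=U_kz_k\quad\text{and}\quad x_{k+1}\in[z_k,z_{k+1}]. \tag{2}$$

This identification of alternated inertia with alternated relaxation is noted in [12]. Since each $U_k$ is nonexpansive, arbitrary points $x,y_m,\dots,y_n$ satisfy

$$\|U_{n,m}x-y_n\|\le\|x-y_m\|+\sum_{k=m}^{n-1}\|U_ky_k-y_{k+1}\|. \tag{3}$$

**Lemma 3.5.** *The sequence $\{z_k\}$ is Fejér monotone with respect to $C$, and $x_k-z_k\to0$. Moreover, for all $k$ and all $m<n$,*

$$2a\sum_{i=1}^\infty h_iF_i\le R^2, \tag{4}$$

$$2F_{k+1}+\frac a{h_k}\|z_{k+1}-z_k\|^2\le2F_k+\lambda_{k+1}d_{k+1}(z_{k+1})^2, \tag{5}$$

$$2F_n+\frac{a\|z_n-z_m\|^2}{t(m,n)}\le2F_m+R^2(\Lambda_n-\Lambda_m). \tag{6}$$

**Proof.** Fejér monotonicity and (4) follow from Lemma 2.1(i). Next, $\|z_{k+1}-z_k\|^2\le2h_k^2\Lambda_kF_k\le4h_kF_k\to0$, so $x_k-z_k\to0$ by (2). Lemma 2.1(iii) gives (5). To obtain (6), sum (5) and use $d_{k+1}(z_{k+1})\le R$ together with the Cauchy–Schwarz inequality. □

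**Theorem 3.6.** *Let $\dim\mathcal H=\infty$, and fix the parameters of Algorithm 3.2 subject to Assumption 3.3. Then the following are equivalent:*

(i) *Condition* (W) *holds.*

(ii) *For every instance of Problem 3.1 and all $x_0,x_1$, the sequence $\{x_k\}$ converges weakly to a point of $C$.*

(iii) *The conclusion of* (ii) *holds whenever each $C_j$ is a closed half-space with $0$ on its boundary.*

*The implication* (i)⇒(ii) *holds in every dimension. If* (W) *fails and* (D) *holds, there are such half-spaces and starting points for which $\{x_k\}$ has no weak limit.*

**Proof.** Clearly (ii) implies (iii). The implication (iii)⇒(i) and the last assertion are proved in Propositions 4.1 and 4.5.

Assume (i), and let $M$ be the supremum in (W). By Lemma 3.5 and the weak lower semicontinuity of $d_j$, it suffices to show that $d_j(z_n)\to0$ for each $j$. If $\{\Lambda_k\}$ is bounded, then $\inf_kh_k>0$, and (4) gives $F_k\to0$, as required.

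Suppose now that $\Lambda_k\to\infty$, so that $h_k\to0$. Let $m$ be so large that $\Lambda_m\ge\max\{1,M\}$, and put $m':=m+\lfloor\Lambda_m\rfloor$. Then

$$m'-m>\Lambda_m/2\quad\text{and}\quad\Lambda_{m'}\le\Lambda_m+M\le2\Lambda_m. \tag{7}$$

Hence $t(m,m')>a/4$. It follows that (D) holds and that, for all large $m$ and all $n>m$,

$$t(m,n)\le a/4\ \Longrightarrow\ \Lambda_n-\Lambda_m\le M. \tag{8}$$

Fix $\varepsilon\in(0,a/4]$, and let $l(n)$ be the least index $l\le n$ with $t(l,n)\le\varepsilon$. By (D) we have $l(n)\to\infty$. Since $h_k\to0$, we also have $t(l(n),n)\to\varepsilon$. For large $n$, let $m=m(n)$ minimize $F_m$ over $l(n)\le m<n$. By (4),

$$t(l(n),n)\,F_{m(n)}\le\sum_{k\ge l(n)}h_kF_k\to0,$$

so $F_{m(n)}\to0$. For fixed $j$ and large $n$, (6) and (8) yield

$$d_j(z_n)\le d_j(z_m)+\|z_n-z_m\|\le\sqrt{2F_m/\lambda_j}+\sqrt{\varepsilon(2F_m+R^2M)/a}.$$

Thus $\limsup_nd_j(z_n)\le R\sqrt{\varepsilon M/a}$. Letting $\varepsilon\downarrow0$ proves (ii). □

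**Corollary 3.7.** *If $\lambda_k=O(k^{-1/2})$, then* (W) *holds. For nonincreasing weights the converse is true as well. In particular, if $\dim\mathcal H=\infty$ and $\lambda_k=k^{-\alpha}$ with $0\le\alpha<1/2$, then $\{x_k\}$ has no weak limit for some instance of Problem 3.1 with half-spaces and some starting points.*

**Proof.** If $\lambda_k\le Kk^{-1/2}$ for all $k$, then $\Lambda_k\le2K\sqrt k$, and the sums in (W) are at most $2K^2$.

Conversely, assume (W). We claim that $\Lambda_k=O(\sqrt k)$, and we may suppose that $\Lambda_k\to\infty$. Take $m_0$ large and put $m_{i+1}:=m_i+\lfloor\Lambda_{m_i}\rfloor$. By (7),

$$\Lambda_{m_{i+1}}^2-\Lambda_{m_i}^2\le3M\Lambda_{m_i}\le6M(m_{i+1}-m_i).$$

Hence $\Lambda_{m_i}^2\le\Lambda_{m_0}^2+6Mm_i$. Since $\Lambda_k\le\Lambda_{m_i}+M$ for $m_i\le k\le m_{i+1}$, the claim follows. For nonincreasing weights we obtain $\lambda_k\le\Lambda_k/k=O(k^{-1/2})$.

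Finally, the weights $k^{-\alpha}$ with $0\le\alpha<1/2$ satisfy (D) and violate (W). □

**Remark 3.8.**

- Condition (W) is not a growth condition on $\Lambda_k$. It fails whenever $\{\lambda_k\}$ is unbounded, however sparse the large terms are.
- By (2), the algorithm is a gradient method for an increasing sequence of convex functions. Controlling the variation of the objective in an energy estimate, as in (6), is a familiar device for nonautonomous gradient flows; see [4] and its references.

## 4. Counterexamples with half-spaces

All sets in this section have the form $H(b)$, and we allow $b=0$ for convenience. Each construction takes place in the closed span of an orthonormal system. When $\dim\mathcal H=\infty$, we may choose this system orthogonal to a unit vector $e_*$. Replacing $H(0)$ by $H(e_*)$ then leaves the iterates unchanged and makes every set a genuine half-space.

We first treat the case of finite total time.

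**Proposition 4.1.** *Let $\dim\mathcal H\ge2$ and suppose that* (D) *fails. Then there are sets $C_j=H(b_j)$ and starting points for which no weak cluster point of $\{x_k\}$ lies in $C$. The same holds with subspaces $C_j=b_j^\perp$.*

**Proof.** The argument covers both cases. Let $e_0,e_1$ be orthonormal, and put $b:=(e_1-e_0)/\sqrt2$ and $x_0=x_1:=e_1$. Choose $m\ge2$ with $\lambda_1\sum_{k\ge m}h_k\le1/4$. Take $b_1=e_0$, $b_j=0$ for $1<j<m$, and $b_j=b$ for $j\ge m$.

Let $\{y_k\}$ be the sequence that replaces $\{z_k\}$ when $C_1$ is replaced by $\mathcal H$. Then $y_m=z_m=e_1$, $\|y_k\|\le1$, and $y_k=e_1-s_kb$ for some scalars $s_k$. For $k\ge m$ we have $h_k(\Lambda_k-\Lambda_{m-1})\ge a\lambda_m/\Lambda_m$. Hence (4), applied to $\{y_k\}$, gives $d_m(y_k)\to0$. It follows that $\liminf_ks_k\ge1/\sqrt2$, that is, $\liminf_k\langle e_0,y_k\rangle\ge1/2$.

Since $\|U_ky_k-y_{k+1}\|\le\lambda_1h_k$, inequality (3) gives $\|z_k-y_k\|\le1/4$ for $k\ge m$. Thus $\liminf_k\langle e_0,x_k\rangle\ge1/4$, and no weak cluster point lies in $C_1$. □

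### 4.1. Auxiliary results

When (W) fails, a large weight can arrive in a short time.

**Lemma 4.2.** *Suppose that* (W) *fails. Then $\Lambda_k\to\infty$, and for all $K,\varepsilon>0$ there are indices $n>m>K$ with $\sum_{m\le j<n}\lambda_j\ge K$ and $t(m,n)\le\varepsilon$.*

**Proof.** Summable weights satisfy (W), so $\Lambda_k\to\infty$. Fix an integer $L\ge4/\varepsilon$. Choose $k>K$ with $\Lambda_k\ge L$ and $\sum_{k<j\le k+\Lambda_k}\lambda_j\ge LK$. Divide $(k,k+\Lambda_k]$ into $L$ half-open intervals of equal length. One of them carries weight at least $K$. It contains at most $2\Lambda_k/L$ integers $j$, and each of these satisfies $h_j\le2/\Lambda_k$. □

We call distinct points $p_0,\dots,p_N$ a *chain* if

$$\langle p_{i-1}-p_i,p_i\rangle=0\quad\text{and}\quad\langle p_{i-1}-p_i,p_j\rangle\le0\qquad(1\le i\le j\le N). \tag{9}$$

In other words, $p_i$ is the projection of $p_{i-1}$ onto a half-space through the origin that contains all later points. Norms decrease along a chain, and positive multiples of chains are chains.

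**Lemma 4.3.** *Let $e,e',e''$ be orthonormal, $v:=(e+e'+e'')/\sqrt3$ and $\varepsilon\in(0,1)$. Their span contains a chain that starts at $e'$, passes through $sv$ and ends at $re''$, where $1-\varepsilon\le r\le s\le1$.*

**Proof.** The great-circle arcs from $e'$ to $v$ and from $v$ to $e''$ both have length $\phi:=\arccos(1/\sqrt3)<\pi/2$. Divide each into $L$ pieces of length $\theta:=\phi/L$, with division points $q_0=e',\dots,q_L=v,\dots,q_{2L}=e''$. Put $p_i:=(\cos\theta)^iq_i$. Then $p_{i-1}-p_i$ is a positive multiple of $b_i:=q_{i-1}-(\cos\theta)q_i$.

If $j\ge i$ and $q_{i-1},q_i,q_j$ lie on the same arc, then

$$\langle b_i,q_j\rangle=-\sin\theta\,\sin((j-i)\theta)\le0,$$

with equality for $j=i$. In the remaining case $i\le L<j$, the point $q_j$ is a nonnegative combination of $v$ and $e''$. We already know that $\langle b_i,v\rangle\le0$. On the first arc $q_i=\cos(i\theta)e'+\sin(i\theta)(e+e'')/\sqrt2$, so

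$$\langle b_i,e''\rangle=-\sin\theta\,\cos(i\theta)/\sqrt2\le0.$$

Hence (9) holds. Finally, $(\cos\theta)^{2L}\to1$ as $L\to\infty$. □

The next lemma makes the algorithm follow any chain, although it cannot discard old sets. We admit the half-spaces of the chain in advance, tilted in an auxiliary direction $u$. They are inactive as long as the iterate has a small positive $u$-component. A burst of weight from Lemma 4.2 then removes this component. The half-spaces now act one after another, too quickly for the older sets to interfere.

**Lemma 4.4.** *Suppose that* (W) *fails and* (D) *holds. Let $p_0,\dots,p_N$ be a chain with $N\ge1$ and $\|p_0\|\le1$, let $u$ be a unit vector orthogonal to its points, and let $\sigma\in(0,1]$. Suppose that $k\ge2$ and that $C_1,\dots,C_{k-1}$ are given and contain $0$ and $q:=p_0+\sigma u$. Then there are indices $k<n_0<\dots<n_N$ and sets*

$$C_j=H(b_j)\ni p_N,\qquad b_j\in\operatorname{span}\{u,p_0,\dots,p_N\}\qquad(k\le j<n_N)$$

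*such that $\|U_{n_i,k}\,q-p_i\|\le3\sigma$ for $0\le i\le N$.*

**Proof.** Write $p_{i-1}-p_i=\xi_ig_i$ with $\|g_i\|=1$ and $\xi_i\in(0,1]$. Put $\varepsilon:=\sigma/(4N)$ and $L:=2\log(1/\varepsilon)$.

*Step 1: the tilted half-spaces.* We treat $i=N,N-1,\dots,1$, in this order. Let $B_i$ be the total weight of all sets defined so far, including the given ones, and put

$$\mu_i:=2(L+1)B_i/\varepsilon.$$

Since $\Lambda_j\to\infty$, we can take the next block of consecutive indices so long that its total weight equals $\mu_i(1+\kappa_i^2)$ for some $\kappa_i\ge1/\varepsilon$. To every index of this block we assign $H_i:=H(g_i-\kappa_iu)$. Once admitted, the block contributes

$$\mu_i\langle g_i-\kappa_iu,x\rangle_+\,(g_i-\kappa_iu) \tag{10}$$

to $\nabla f_j(x)$. We have $q\in H_i$ because $\kappa_i\sigma\ge1$, and $p_N\in H_i$ by (9). Let $B_0$ be the total weight of all sets defined at the end of this step.

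*Step 2: the burst.* By Lemma 4.2 there are indices $m<n_0$ beyond these blocks such that

$$W:=\sum_{m\le j<n_0}\lambda_j\ge B_0\quad\text{and}\quad t(m,n_0)\le\sigma/B_0.$$

Put $C_j:=H(u)$ for $m\le j<n_0$. Assign $\mathcal H$ to all indices not yet used; only those below $n_N$ will be retained.

Every set with index below $m$ contains $q$, so $U_{m,k}\,q=q$. All sets contain $0$, and $p_0\in H(u)$, so $\|\nabla f_j(p_0)\|\le B_0$ for all $j$. Applying (3) with the constant sequence $p_0$ gives

$$\|U_{n_0,k}\,q-p_0\|\le\sigma+B_0\,t(m,n_0)\le2\sigma. \tag{11}$$

For $j\ge n_0$ the function $f_j$ does not depend on $j$. We denote it by $f$.

*Step 3: from $p_{i-1}$ to $p_i$.* Suppose that $n_{i-1}$ has been defined, and write $\mu=\mu_i$, $\kappa=\kappa_i$ and $g=g_i$. The function

$$\tau\mapsto\mu(1-\kappa\tau)(1+\kappa/\tau)$$

tends to infinity as $\tau\downarrow0$. At $\tau=1/(2\kappa)$ it equals $\mu(1/2+\kappa^2)\le B_0\le W$. Hence it takes the value $W$ at some $\tau\in(0,1/(2\kappa)]$. With $\nu:=\mu(1-\kappa\tau)$ we have

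$$\mu/2\le\nu\le\mu\quad\text{and}\quad W\tau=\nu(\tau+\kappa).$$

Consider the points $y(s):=p_i+s(g+\tau u)$ for $0\le s\le\xi_i$. Since $p_i+sg\in[p_i,p_{i-1}]$, we have $\|y(s)\|\le2$, and (9) shows that $y(s)\in H_l$ for all $l<i$. By (10), the block of $H_i$ and the burst together contribute

$$\nu s(g-\kappa u)+Ws\tau u=\nu s(g+\tau u)$$

to $\nabla f(y(s))$. The sets preceding the block of $H_i$ contain $0$ and have total weight $B_i$. Therefore

$$\|\nabla f(y(s))-\nu s(g+\tau u)\|\le2B_i. \tag{12}$$

For $j\ge n_0$ we have $\Lambda_j\ge2\mu$, so $h_j\mu\le1$. By (D) there is a first index $n_i$ with $t(n_{i-1},n_i)\ge L/\mu$, and it satisfies $t(n_{i-1},n_i)\le(L+1)/\mu$. Define

$$s_{n_{i-1}}:=\xi_i,\qquad s_{j+1}:=(1-h_j\nu)s_j\quad(n_{i-1}\le j<n_i).$$

Then $s_j\in[0,\xi_i]$ and $s_{n_i}\le e^{-L/2}=\varepsilon$. By (12),

$$\sum_{j=n_{i-1}}^{n_i-1}\|U_jy(s_j)-y(s_{j+1})\|\le2B_i(L+1)/\mu=\varepsilon.$$

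Moreover, $\|p_{i-1}-y(\xi_i)\|\le\tau\le\varepsilon$ and $\|y(s_{n_i})-p_i\|\le2\varepsilon$. Thus (3) gives

$$\|U_{n_i,n_{i-1}}\,p_{i-1}-p_i\|\le4\varepsilon=\sigma/N.$$

Combining these estimates for $i=1,\dots,N$ with (11) and nonexpansiveness proves the lemma. □

### 4.2. A sequence without a weak limit

**Proposition 4.5.** *Let $\dim\mathcal H=\infty$, and suppose that* (W) *fails and* (D) *holds. Then there are sets $C_j=H(b_j)$ and starting points for which $\{x_k\}$ does not converge weakly.*

**Proof.** Let $e_0,e_1,\dots,u_1,u_2,\dots$ be an orthonormal system. Put

$$\sigma_n:=\frac{2^{-n}}{100},\qquad w_n:=\sum_{i\ge n}\sigma_iu_i,\qquad v_n:=\frac{e_0+e_n+e_{n+1}}{\sqrt3},$$

and $V_n:=\operatorname{span}\{e_0,\dots,e_n,u_1,\dots,u_{n-1}\}$. Apply Lemma 4.3 with $\varepsilon=2^{-n-1}$ and rescale. For each $n\ge1$ this gives a chain in $\operatorname{span}\{e_0,e_n,e_{n+1}\}$ from $r_ne_n$ through $s_nv_n$ to $r_{n+1}e_{n+1}$, where

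$$r_1=1\quad\text{and}\quad 1/2\le r_{n+1}\le s_n\le r_n.$$

Take $x_0=x_1:=e_1+w_1$, $b_1:=e_0$ and $k_1:=2$. We construct increasing indices $k_n$ and vectors $b_j$ such that

$$b_j\in V_n,\quad\langle b_j,e_n\rangle\le0\quad(j<k_n),\qquad\|z_{k_n}-r_ne_n-w_n\|\le3\sum_{i<n}\sigma_i. \tag{13}$$

This holds for $n=1$, because $z_2=z_1$.

Assume (13) for some $n$. The sets defined so far contain $0$ and $r_ne_n+\sigma_nu_n$. Apply Lemma 4.4 to the $n$th chain with $k=k_n$, $u=u_n$ and $\sigma=\sigma_n$. Let $l_n$ and $k_{n+1}$ be the indices that it assigns to the points $s_nv_n$ and $r_{n+1}e_{n+1}$.

The new vectors $b_j$ lie in $V_{n+1}$ and satisfy $\langle b_j,e_{n+1}\rangle\le0$. The old ones are orthogonal to $e_{n+1}$. Since $w_{n+1}\perp V_{n+1}$, we have $U_j(x+w_{n+1})=U_jx+w_{n+1}$ for all $x$ and all $j<k_{n+1}$. Lemma 4.4 and nonexpansiveness therefore give (13) for $n+1$, and also

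$$\|z_{l_n}-s_nv_n-w_{n+1}\|\le3\sum_{i\le n}\sigma_i.$$

Consequently, for every $n$,

$$\langle z_{k_n},e_0\rangle\le\frac3{100}\quad\text{and}\quad\langle z_{l_n},e_0\rangle\ge\frac1{2\sqrt3}-\frac3{100}>\frac14.$$

Since $x_k-z_k\to0$, the sequence $\{x_k\}$ has no weak limit. □

This completes the proof of Theorem 3.6.

**Remark 4.6.** Moving from one basis vector to the next with little loss of norm is the idea behind the counterexamples to *strong* convergence of Baillon [5] and Hundal [11]. Hundal also uses an auxiliary coordinate. Here the detours through $v_n$ destroy *weak* convergence, and Lemma 4.4 realizes them with prescribed weights.

## 5. Special families of sets and convergence results

### 5.1. Symmetric sets and finite dimension

**Theorem 5.1.** *Suppose that* (D) *holds, together with one of the following conditions:*

(a) *There is $x^*\in\mathcal H$ such that $2x^*-C_j=C_j$ for all $j$. This is the case if all $C_j$ are affine subspaces.*

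(b) *$\dim\mathcal H<\infty$.*

*Then $\{x_k\}$ converges strongly to a point of $C$. If* (D) *fails and $\dim\mathcal H\ge2$, this conclusion fails for some family of linear subspaces and some starting points.*

**Proof.** The last assertion is contained in Proposition 4.1. Assume (D). A divergent positive series remains divergent when its terms are divided by its partial sums, so $\sum_nh_n/t(1,n+1)=\infty$. In view of (4), there is an infinite set $S\subset\mathbb N$ along which $t(1,n+1)F_n\to0$. In particular, $d_j(z_n)\to0$ along $S$ for every $j$.

In case (b), the sequence $\{z_n\}$ thus has a strong cluster point in $C$. It converges to this point by Fejér monotonicity.

In case (a), we may take $x^*=0$. Then $0\in C$, and $\|z_k\|$ decreases to some $r\ge0$. For $k\le n$ we have $f_k(-z_n)=f_k(z_n)\le F_n$. Applying Lemma 2.1(ii) with $y=-z_n$ at the steps $m,\dots,n-1$, we obtain

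$$4\|z_n\|^2\le\|z_m+z_n\|^2+(2/a)\,t(1,n)F_n.$$

By the parallelogram law,

$$\|z_m-z_n\|^2\le2\|z_m\|^2-2\|z_n\|^2+(2/a)\,t(1,n)F_n.$$

Hence $\limsup_{n\in S}\|z_m-z_n\|^2\le2(\|z_m\|^2-r^2)$, and the right side tends to zero as $m\to\infty$. By the triangle inequality, $\{z_m\}$ is a Cauchy sequence. Its limit lies in $C$, because $d_j(z_n)\to0$ along $S$. In both cases Lemma 3.5 transfers the conclusion to $\{x_k\}$. □

**Remark 5.2.** Case (b) is the usual cluster point argument. In case (a), the comparison with $-z_n$ is Bruck's device for even functions [9], and the choice of $S$ resembles an argument of Jones [13]. For subspaces, a closely related result is the theorem of Ando, Miyamoto and Ozawa [2] that $T_n\cdots T_1$ converges strongly for positive contractions $T_1\ge T_2\ge\cdots$. It does not apply directly here, since the normalization by $\Lambda_k$ means that the operators $U_k$ need not decrease.

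### 5.2. Random sets

The failure of equal weights also disappears under independent sampling.

**Theorem 5.3.** *Let $\mathcal H$ be separable and $\lambda_k\equiv1$, and let the other parameters and $x_0,x_1$ be deterministic. Let $C_j=K(\omega_j)$, where $\omega_1,\omega_2,\dots$ are independent and identically distributed. Assume that every $K(\omega)$ is closed and convex and contains a fixed point $x^*$, and that $\omega\mapsto P_{K(\omega)}x$ is measurable for each $x$. Then, almost surely, $\sum_{j\le k}d_j(z_k)^2\to0$ and $\{x_k\}$ converges weakly to a point of $C$.*

**Proof.** We use the leave-one-out stability argument of learning theory; see [8, 16]. Here $a/k\le h_k\le2/k$, and (4) gives $\sum_kh_k\mathbb EF_k<\infty$ because $R\le\|z_1-x^*\|$.

Let $\{z_k^j\}$ be the sequence that replaces $\{z_k\}$ when $C_j$ is replaced by $\mathcal H$. Let $k/2<j\le k$, so that $t(j,k)\le2$. Inequality (3) for the modified family gives

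$$\|z_k^j-z_k\|^2\le\Big(\sum_{i=j}^{k-1}h_id_j(z_i)\Big)^2\le2\sum_{i=j}^{k-1}h_id_j(z_i)^2.$$

The vector $z_k^j$ is independent of $(\omega_j,\omega_k)$. Therefore $d_k(z_k^j)$ and $d_j(z_k^j)$ have the same distribution. Two applications of the triangle inequality in $L^2$ give

$$\mathbb E\,d_k(z_k)^2\le2\,\mathbb E\,d_j(z_k)^2+8\,\mathbb E\|z_k^j-z_k\|^2.$$

Summing over $k/2<j\le k$, we find

$$\frac k2\,\mathbb E\,d_k(z_k)^2\le4\,\mathbb EF_k+32\sum_{k/2<i<k}h_i\,\mathbb EF_i.$$

Since $\sum_{i<k<2i}1/k\le1$, it follows that

$$\sum_k\mathbb E\,d_k(z_k)^2\le(8/a+64)\sum_kh_k\,\mathbb EF_k<\infty.$$

Thus $\sum_kd_k(z_k)^2<\infty$ almost surely, and then $\{F_k\}$ converges by (5). Its limit is zero by (4), because $\sum_kh_k=\infty$. Weak convergence follows as in Theorem 3.6. □

## 6. Convergence rates

We begin with a bound that is valid for all weights.

**Proposition 6.1.** *For integers $1\le\ell\le n$,*

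$$\sum_{j\le n}\lambda_jd_j(z_n)^2\le R^2\Big(\frac{\Lambda_n}{a^2\ell}+\Lambda_n-\Lambda_{n-\ell+1}\Big).$$

**Proof.** We have $h_m\ge a/\Lambda_n$ for $m\le n$. By (4), some $m$ with $n-\ell<m\le n$ satisfies $2F_m\le R^2\Lambda_n/(a^2\ell)$. If $m=n$ we are done, and otherwise we apply (6). □

Fix an integer $J\ge2$, and define

$$\mathcal E_n:=\sup\ \max_{j\le J}d_j(\overline x_n),$$

where the supremum is over all instances of Problem 3.1 and all starting points with $R\le1$. Recall that $\overline x_n=x_n$ for even $n$.

**Theorem 6.2.** *Let $\dim\mathcal H\ge3$ and $\lambda_k=k^{-\alpha}$ with $\alpha\ge1/2$. Then, as $n\to\infty$,*

$$\mathcal E_n\asymp(\lambda_n\Lambda_n)^{1/4}+n^{-1/2}\asymp\begin{cases}n^{-(2\alpha-1)/4}&(1/2\le\alpha<1),\\ (n^{-1}\log n)^{1/4}&(\alpha=1),\\ n^{-\alpha/4}&(1<\alpha\le2),\\ n^{-1/2}&(\alpha>2),\end{cases}$$

*where $\asymp$ denotes two-sided bounds with positive constants depending only on $a$, $\alpha$ and $J$. The lower bounds hold already for families of linear subspaces, which may depend on $n$.*

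**Proof.** Throughout, $n$ is large. If $\alpha\le2$, then $\Lambda_n/\lambda_n=\sum_{j\le n}(n/j)^\alpha$ lies between $n$ and $2n^2$. Hence we can choose an integer $\ell\le n/2$ with

$$\frac1{16}\sqrt{\Lambda_n/\lambda_n}\le\ell\le\frac18\sqrt{\Lambda_n/\lambda_n}.$$

In this case, since $\Lambda_k/k$ is nonincreasing, we also have

$$\lambda_n\le\lambda_k\le4\lambda_n\quad\text{and}\quad a/\Lambda_n\le h_k\le4/\Lambda_n\qquad(n/2\le k\le n). \tag{14}$$

*Upper bounds.* For $\alpha\le2$, Proposition 6.1 with this $\ell$ gives $\lambda_J\mathcal E_n^2=O(\sqrt{\lambda_n\Lambda_n})$. For $\alpha>2$, the choice $\ell=\lfloor n/2\rfloor$ gives $\lambda_J\mathcal E_n^2=O(1/n)$.

*Lower bounds.* Let $e_1,e_2,e_3$ be orthonormal. Take $C_1=b_1^\perp$ and $C_2=b_2^\perp$, where $b_1,b_2$ are unit vectors in $\operatorname{span}\{e_1,e_2\}$. Then $A:=\nabla f_2$ is a positive semidefinite linear operator with $Ae_3=0$. As the angle between $b_1$ and $b_2$ runs from $0$ to $\pi/2$, the smaller eigenvalue of $A$ on $\operatorname{span}\{e_1,e_2\}$ runs continuously from $0$ to $\lambda_2$. So for any $\nu\in(0,\lambda_2]$ we can arrange that $Av=\nu v$ for a unit vector $v\perp e_3$. Then

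$$\Lambda_2\max\{d_1(x),d_2(x)\}^2\ge\langle Ax,x\rangle\ge\nu\langle x,v\rangle^2. \tag{15}$$

Let $\alpha\le2$. We have $\lambda_n\Lambda_n\le2$ and $\lambda_2\ge1/4$, so $\nu:=\frac18\sqrt{\lambda_n\Lambda_n}$ is admissible. Put $m:=n-\ell$, $b:=(e_3-v)/\sqrt2$ and $x_0=x_1:=e_3$. Take $C_j=\mathcal H$ for $2<j<m$ and $C_j=b^\perp$ for $j\ge m$. Then $z_m=e_3$. Set

$$W_k:=\Lambda_k-\Lambda_{m-1},\qquad\eta:=\sum_{k=m}^{n-1}h_kW_k.$$

By (14),

$$\frac a{512}\le\frac{a\lambda_n\ell^2}{2\Lambda_n}\le\eta\le\frac{16\lambda_n\ell^2}{\Lambda_n}\le\frac14\quad\text{and}\quad\nu\,t(m,n)\le\frac1{16}.$$

Inequality (3) with the constant sequence $e_3$ gives $\|z_k-e_3\|\le\eta$ for $m\le k\le n$. Hence $\beta_k:=\langle z_k,v\rangle$ satisfies $\beta_m=0$, $\beta_k\le\eta$ and

$$\beta_{k+1}-\beta_k=h_kW_k\frac{\langle b,z_k\rangle}{\sqrt2}-h_k\nu\beta_k\ge\frac{h_kW_k}4-h_k\nu\eta\qquad(m\le k<n).$$

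Summation gives $\beta_n\ge\eta/8\ge a/4096$. By (15), $\mathcal E_n^2$ is at least a positive constant times $\sqrt{\lambda_n\Lambda_n}$.

Let $\alpha>2$. Take $\nu:=1/(8n)$, $x_0=x_1:=v$, and $C_j=\mathcal H$ for $j>2$. Then $\|U_1v-v\|\le2d_1(v)\le2\sqrt\nu$, and $\|U_kv-v\|\le2\nu$ for $k\ge2$. By (3), $\|z_n-v\|\le2\sqrt\nu+1/4\le1/2$. Now (15) gives $\Lambda_2\mathcal E_n^2\ge1/(32n)$. □

**Remark 6.3.** At the critical exponent $\alpha=1/2$ the algorithm converges weakly on every instance, yet $\mathcal E_n$ stays bounded away from zero. Among power weights, the best order $n^{-1/2}$ is reached exactly when $\alpha\ge2$.

## 7. Conclusions

Under Assumption 3.3, we have determined which weights are admissible in the alternated inertial projection algorithm for countably many sets. In infinite dimension the exact condition is (W). It lies strictly between the summability assumed in [17] and the divergence condition (D), and for nonincreasing weights it means $\lambda_k=O(k^{-1/2})$. Condition (D) suffices in finite dimension and for sets with a common centre of symmetry. Thus the arithmetic mean of the first $k$ projections solves every consistent system of continuous linear equations, but it can fail to converge weakly for a consistent system of linear inequalities.
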